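\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\VJ}{\mathcal{V}_{\cJ}}
\newcommand{\AJ}{A_{\cJ}}
\newcommand{\LamJ}{\Lambda_{\cJ}}

\title{Long-Time Accuracy of Ensemble Kalman Inversion\\ via a Conserved Weighted Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy that Ensemble Kalman Inversion (EKI) can reach depends on its initial ensemble. For linear problems with Tikhonov regularisation, Harris and Schillings expressed this dependence through an exact formula for the limiting value of the objective. We give a short, self-contained proof of their theorem in full generality. The minimiser over the affine hull of the initial ensemble is a weighted mean of the particles, and the same weights represent it at all times. A scalar inequality shows that the ensemble collapses, so it collapses onto this minimiser. The formula then follows from the distance between a point and a hyperplane. The proof needs no explicit solution of the dynamics, no spectral decomposition of the empirical covariance and no lower bound on that covariance.
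\end{abstract}

\section{Introduction}
In an inverse problem, the parameters of a model are to be recovered from noisy observations of its output. Ensemble Kalman Inversion (EKI), proposed by \citet{ILS}, does this by moving a collection of interacting particles through the parameter space. The particles never leave the affine hull of their starting positions, so the choice of these positions limits the accuracy of the method.

\citet{HS} quantified this effect for linear problems with a Gaussian prior. They start $J$ particles at linearly independent combinations of $J$ eigenvectors of the prior covariance. Their main result, Theorem~4.7, states that the particles converge and gives the limiting value of the Tikhonov objective in closed form. Their strategies for selecting an ensemble are built on this formula. The purpose of the present work is to prove it more simply.

\subsection{Literature overview}
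The proof of \citet{HS} has three stages. It first solves the matrix Riccati equation for the empirical covariance, and then the particle equations, by a singular value decomposition (their Theorems~A.1 and~4.2). This exhibits the limiting residual as a projection onto a kernel in the augmented data space. Next it constructs a basis of that kernel (their Lemma~A.3). Finally it evaluates the projection by inverting a block Gram matrix (their Appendix~B). Here and below, descriptions and numbering refer to the arXiv versions of the cited papers.

Earlier work offers other ways to treat the dynamics. \citet{CST} introduced the Tikhonov form of EKI and proved, in their Theorem~3.13, that in the linear case it converges to the minimiser over the initial affine hull. Their estimate is governed by the smallest eigenvalue of a weighted covariance on that space. \citet{BW} diagonalise a preconditioned covariance and obtain the trajectories in terms of fractional matrix powers. They also record, in their equation~(1.30), that deviations and residuals obey the same linear equation, a fact that we use too. \citet{QB} give a spectral analysis in discrete time.

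The argument closest to ours is that of \citet[Theorem~4]{SS}. They expand the residual in the current deviations from the ensemble mean, show that the coefficients stay bounded, and conclude from ensemble collapse. We keep this outline. In their proof, the bound on the coefficients takes most of the work: it uses the explicit solution of a matrix equation, the invertibility of a transition matrix, and a Gr\"onwall estimate involving the smallest positive eigenvalue of a Gram matrix.

Collapse by itself is known to follow from a scalar differential inequality (see \citealp{BSWW,W}), and we use this device. As those papers explain, the obstacle to deducing convergence is that an ensemble which collapses too quickly might stop short of the minimiser. The explicit solutions and eigenvalue bounds above are what rule this out.

\subsection{Main ideas and contributions of the paper}
All particles are driven by one affine, time-dependent vector field. Hence every fixed affine combination of them is driven by it as well. The constrained minimiser is a rest point of this field, so a combination that starts there stays there. The ensemble therefore cannot collapse onto any other point, however fast it contracts. This leads to two simplifications.
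\begin{itemize}
\item The coefficients that \citet{SS} estimate can be taken to be constant. This could be read off afterwards from the known solution formulas. Our point is that it has a direct proof of a few lines, which makes those formulas and all eigenvalue estimates unnecessary. We obtain an elementary proof of the convergence established by \citet{CST}.
\item For the ensembles of \citet{HS}, the affine hull is a hyperplane in the chosen $J$-dimensional subspace. One completed square and the Cauchy--Schwarz inequality replace the kernel basis and the block inversion.
\end{itemize}
None of the cited results is used in the proofs. Besides elementary linear algebra, we need only the basic theorem on ordinary differential equations (ODEs): a locally Lipschitz system has a unique maximal solution, which is global if it stays bounded.

Sections~\ref{sec:IP} and~\ref{sec:EKI} fix the objective and the particle system. Section~\ref{sec:main} proves convergence and states the theorem of Harris and Schillings with its consequences, and Section~\ref{sec:concl} concludes. The remaining least-squares computation is carried out in Appendix~\ref{app}.

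\subsection{Notation}
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. For a symmetric positive definite matrix $\Gamma$, we put $|v|_\Gamma^2:=v^T\Gamma^{-1}v$. All entries of $1_J\in\R^J$ equal one. Sums over $j$ run from $1$ to $J$, and a dot denotes a time derivative.

\section{Inverse Problem}\label{sec:IP}
Let $A\in\R^{m\times n}$, $y\in\R^m$ and $\mu\in\R^n$ be arbitrary, and let $R\in\R^{n\times n}$ be symmetric positive definite. For the model $y=Au+\eta$ with standard Gaussian noise and prior $\mathcal N(\mu,R)$, the maximum a posteriori estimate minimises
\begin{equation*}
\Phi(u):=\tfrac12|Au-y|^2+\tfrac12|u-\mu|_R^2 .
\end{equation*}
The gradient of this objective is the affine map
\begin{equation*}
\nabla\Phi(u)=Hu-A^Ty-R^{-1}\mu,\qquad H:=A^TA+R^{-1}.
\end{equation*}
Since $H$ is positive definite, $\|v\|:=\langle v,Hv\rangle^{1/2}$ is a norm, and $\Phi$ has exactly one minimiser on each affine subspace.

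\section{Ensemble Kalman Inversion}\label{sec:EKI}
For particles $u^{(1)}(t),\dots,u^{(J)}(t)\in\R^n$, with $J\ge1$, define the mean, the deviations and the empirical covariance by
\begin{equation*}
\bar u:=\frac1J\sum_j u^{(j)},\qquad e^{(i)}:=u^{(i)}-\bar u,\qquad C_t:=\frac1J\sum_j e^{(j)}(e^{(j)})^T .
\end{equation*}
Deterministic EKI with the augmented forward operator and data
\begin{equation*}
\tilde A:=\begin{pmatrix}A\\ R^{-1/2}\end{pmatrix},\qquad
\tilde y:=\begin{pmatrix}y\\ R^{-1/2}\mu\end{pmatrix}
\end{equation*}
is the system
\begin{equation}\label{eq:EKI}
\dot u^{(i)}=-C_t\tilde A^T(\tilde Au^{(i)}-\tilde y)=-C_t\nabla\Phi(u^{(i)}),\qquad i=1,\dots,J.
\end{equation}
The right-hand side is a polynomial in the particles. Each initial ensemble thus determines a unique maximal solution, defined on an interval $[0,t_{\max})$.

Let $\cS$ be the affine hull of the initial particles and let $\cS_0:=\cS-\cS$ be its space of directions. We recall the subspace property (see \citealp{ILS,SS}) together with its proof.

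\begin{lemma}\label{lem:subspace}
For all $i$ and all $t\in[0,t_{\max})$, we have $u^{(i)}(t)\in\cS$ and $e^{(i)}(t)\in\cS_0$.
\end{lemma}
\begin{proof}
If all particles lie in $\cS$, the deviations lie in $\cS_0$. So do the velocities in \eqref{eq:EKI}, which are linear combinations of the deviations. The system therefore restricts to an ODE on the closed affine space $\cS^J$, and by uniqueness a solution that starts in this space cannot leave it.
\end{proof}

\section{Dependence of the Limit on the Initial Ensemble}\label{sec:main}
We first find the limit of an arbitrary ensemble, and then specialise to ensembles built from eigenvectors of $R$.

\subsection{Analysis of Particle Dynamics}
Let $u_*$ be the minimiser of $\Phi$ on $\cS$. By the definition of the affine hull, we can fix real weights $a_1,\dots,a_J$, possibly negative, such that
\begin{equation}\label{eq:weights}
\sum_j a_j=1,\qquad \sum_j a_ju^{(j)}(0)=u_* .
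\end{equation}

\begin{theorem}\label{thm:dynamics}
For every initial ensemble, the solution of \eqref{eq:EKI} exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:conserved}
\sum_j a_ju^{(j)}(t)=u_* .
\end{equation}
Moreover, $u^{(i)}(t)\to u_*$ as $t\to\infty$, for every $i$.
\end{theorem}

\begin{proof}
\emph{Conservation.} By minimality, $\nabla\Phi(u_*)$ is orthogonal to $\cS_0$. By Lemma~\ref{lem:subspace} it is then orthogonal to every $e^{(j)}(t)$, so $C_t\nabla\Phi(u_*)=0$. Thus \eqref{eq:EKI} reads
\begin{equation}\label{eq:linear}
\dot u^{(i)}=-C_tH(u^{(i)}-u_*).
\end{equation}
Consequently $r:=\sum_j a_j(u^{(j)}-u_*)$ solves the homogeneous linear equation $\dot r=-C_tHr$, with $r(0)=0$. By uniqueness $r\equiv0$, which is \eqref{eq:conserved} on $[0,t_{\max})$.

\emph{Collapse.} Subtracting from \eqref{eq:linear} its average over $i$ gives $\dot e^{(i)}=-C_tHe^{(i)}$. Fix $i$ and put $s:=\|e^{(i)}\|^2$. Then
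\begin{equation*}
\dot s=-\frac2J\sum_j\langle e^{(j)},He^{(i)}\rangle^2\le-\frac2J\,s^2,
\end{equation*}
where we kept only the term $j=i$. In particular $s$ is non-increasing. While $s$ is positive, $1/s$ has derivative at least $2/J$. Hence $s(t)\le J/(2t)$ for $0<t<t_{\max}$.

\emph{Convergence.} By \eqref{eq:conserved} we have $u_*=\bar u+\sum_j a_je^{(j)}$, that is,
\begin{equation*}
u^{(i)}(t)-u_*=e^{(i)}(t)-\sum_j a_je^{(j)}(t).
\end{equation*}
The deviations are bounded, so the particles are bounded and $t_{\max}=\infty$. The deviations tend to zero, so $u^{(i)}(t)\to u_*$.
\end{proof}

\subsection{Optimal Initial Ensemble}
Fix an orthonormal eigenbasis $v_1,\dots,v_n$ of $R$ and a set $\cJ\subseteq\{1,\dots,n\}$ with $J$ elements. Let $\VJ\in\R^{n\times J}$ have the columns $v_k$, $k\in\cJ$, and let $\LamJ$ be the diagonal matrix of the corresponding eigenvalues. Put $R_{\cJ}^\dagger:=\VJ\LamJ^{-1}\VJ^T$. Define $R_{\cJ^c}^\dagger$ in the same way from the remaining eigenvectors, so that $R^{-1}=R_{\cJ}^\dagger+R_{\cJ^c}^\dagger$. Finally, set
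\begin{align*}
\AJ&:=A\VJ, & z&:=y-\AJ\VJ^T\mu,\\
Q&:=(I_m+\AJ\LamJ\AJ^T)^{-1}, & M&:=(\LamJ^{-1}+\AJ^T\AJ)^{-1}.
\end{align*}

\begin{theorem}[{\citealp[Theorem~4.7]{HS}}]\label{thm:main}
Let $B\in\R^{J\times J}$ be invertible and write $b:=B^{-T}1_J$. Let the particles solve \eqref{eq:EKI} with $[u^{(1)}(0),\dots,u^{(J)}(0)]=\VJ B$. Then every particle converges, and
\begin{align}
&\lim_{t\to\infty}\bigl(|A\bar u(t)-y|^2+|\bar u(t)-\mu|_R^2\bigr)\nonumber\\
&\quad=z^TQz+\frac{\bigl(1-b^T(\VJ^T\mu+\LamJ\AJ^TQz)\bigr)^2}{b^T\LamJ b-(\AJ\LamJ b)^TQ\AJ\LamJ b}+\mu^TR_{\cJ^c}^\dagger\mu\label{eq:Qform}\\
&\quad=z^Tz-z^T\AJ M\AJ^Tz+\frac{\bigl(1-b^TM\VJ^T(A^Ty+R_{\cJ}^\dagger\mu)\bigr)^2}{b^TMb}+\mu^TR_{\cJ^c}^\dagger\mu.\label{eq:Mform}
\end{align}
\end{theorem}

In view of Theorem~\ref{thm:dynamics}, it only remains to compute $\min_{\cS}2\Phi$, which is done in Appendix~\ref{app}. The original statement also lists Assumptions (A2.1)--(A2.3). These say that the forward operator is linear and otherwise only introduce notation. We have restored the final transposes in the definitions of $R_{\cJ}^\dagger$ and $R_{\cJ^c}^\dagger$, which are missing there.

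The proof also identifies the limit point and recovers Corollaries~4.8--4.10 of \citet{HS}.

\begin{corollary}\label{cor:optimal}
In the setting of Theorem~\ref{thm:main}, let $w:=M\VJ^T(A^Ty+R_{\cJ}^\dagger\mu)$. Then $\VJ w$ is the minimiser of $\Phi$ on $\operatorname{Im}\VJ$, and every particle converges to
\begin{equation*}
u_*=\VJ\Bigl(w+\frac{1-b^Tw}{b^TMb}\,Mb\Bigr).
\end{equation*}
Hence the limit minimises $\Phi$ on $\operatorname{Im}\VJ$ if and only if $b^Tw=1$. If $B1_J=Jw$, then $\bar u(t)=\VJ w$ for all $t\ge0$.
\end{corollary}

\section{Conclusion and Outlook}\label{sec:concl}
The formula of Harris and Schillings follows from three facts: a weighted mean of the particles is conserved, the ensemble collapses, and the initial affine hull is a hyperplane in the chosen subspace. The term that depends on $B$ is the squared distance, in the norm given by the Hessian, from that hyperplane to the best point of the subspace. The other terms add up to the value of $2\Phi$ at this point.

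The argument does not give the individual trajectories, for which we refer to \citet{BW} and \citet{HS}. It also uses in an essential way that $\nabla\Phi$ is affine. We leave open whether an approximate form of \eqref{eq:conserved} can shorten the analysis for nonlinear forward operators.

\appendix
\section{Proofs of the Main Results}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:dynamics}, the particles and their mean converge to $u_*$. The required limit is therefore $\min_{\cS}2\Phi$.

\emph{The objective on the subspace.} For $x\in\R^J$, put $\xi:=x-\VJ^T\mu$. Using $R_{\cJ^c}^\dagger\VJ=0$ and completing the square, we find
\begin{align}
2\Phi(\VJ x)&=|\AJ\xi-z|^2+\xi^T\LamJ^{-1}\xi+\mu^TR_{\cJ^c}^\dagger\mu\nonumber\\
&=\xi^TM^{-1}\xi-2\xi^T\AJ^Tz+z^Tz+\mu^TR_{\cJ^c}^\dagger\mu\nonumber\\
&=|x-w|_M^2+z^Tz-z^T\AJ M\AJ^Tz+\mu^TR_{\cJ^c}^\dagger\mu,\label{eq:square}
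\end{align}
where, by the definitions of $M$ and $z$,
\begin{equation}\label{eq:w}
w:=\VJ^T\mu+M\AJ^Tz=M(\LamJ^{-1}\VJ^T\mu+\AJ^Ty)=M\VJ^T(A^Ty+R_{\cJ}^\dagger\mu).
\end{equation}

\emph{Distance to the hyperplane.} The affine hull of the columns of $\VJ B$ is
\begin{equation*}
\cS=\{\VJ Bc: 1_J^Tc=1\}=\{\VJ x: b^Tx=1\}.
\end{equation*}
As $b\neq0$, we have $b^TMb>0$. Whenever $b^Tx=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|x-w|_M^2\ge\frac{\bigl(b^T(x-w)\bigr)^2}{b^TMb}=\frac{(1-b^Tw)^2}{b^TMb}.
\end{equation}
Equality holds at $x=w+\frac{1-b^Tw}{b^TMb}Mb$, which satisfies $b^Tx=1$. Together with \eqref{eq:square} and \eqref{eq:w}, this proves \eqref{eq:Mform}.

\emph{The form in terms of $Q$.} Both $M^{-1}\LamJ\AJ^T$ and $\AJ^TQ^{-1}$ equal $\AJ^T+\AJ^T\AJ\LamJ\AJ^T$, so $M\AJ^T=\LamJ\AJ^TQ$. Hence $w=\VJ^T\mu+\LamJ\AJ^TQz$, and the definitions of $Q$ and $M$ give the usual Woodbury identities
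\begin{align*}
Q&=I_m-\AJ\LamJ\AJ^TQ=I_m-\AJ M\AJ^T,\\
M&=\LamJ-M\AJ^T\AJ\LamJ=\LamJ-\LamJ\AJ^TQ\AJ\LamJ .
\end{align*}
These three expressions turn \eqref{eq:Mform} into \eqref{eq:Qform} term by term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
By \eqref{eq:square}, $\VJ w$ is the unique minimiser on $\operatorname{Im}\VJ$. The formula for $u_*$ is the equality case of \eqref{eq:CS}, and it gives $u_*=\VJ w$ exactly when $b^Tw=1$. If $B1_J=Jw$, then $\VJ w=\bar u(0)\in\cS$, so $u_*=\bar u(0)$. We may then take $a_j=1/J$ in \eqref{eq:weights}, and \eqref{eq:conserved} says that $\bar u(t)=\VJ w$ for all $t\ge0$.
\end{proof}

\end{document}
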